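\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\XCal}{\mathcal{X}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\SCal}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\Sep}{\textsf{SepOGD}}

\begin{document}

\begin{center}
{\bf\LARGE Doubly Optimal No-Regret Learning without \\[.1cm] a Common Clock: Asynchronous Play, \\[.2cm] Long Delays and Non-Monotone Games}

\vspace*{.2in}
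Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jordan, Lin and Zhou gave a variant of online gradient descent that needs no curvature parameter, has $O(\log^2 T)$ regret for strongly convex costs, and converges in the last iterate at rate $O(\log^3 T/T)$ in strongly monotone games. Their agents share a horizon, update simultaneously and receive feedback at once. We show that for games with Lipschitz gradients neither this coordination nor monotonicity is needed. Our algorithm, \Sep, uses no problem parameter and no clock. Each agent needs only a number that differs from those of the others, and can draw it privately. The regret is $O(\log T)$. The mean squared distance to the Nash equilibrium is $O(1/t)$ in every round $t$, even if an adaptive adversary varies the agents' relative speeds within bounds and delays their information by $t^\alpha$ rounds, for any prescribed $\alpha<1$. This holds in every Lipschitz uniform P-game, a class that contains the strongly monotone games and also games whose equilibrium repels ordinary gradient play. Both rates are optimal. In the original synchronous, strongly monotone setting, the same algorithm attains them without the Lipschitz condition.
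\end{abstract}

\section{Introduction}
In online learning with gradient feedback, an agent repeats two steps.
\begin{enumerate}
\item It picks an action $x^t$ from a compact convex set $\XCal\subseteq\br^d$.
\item It pays $f_t(x^t)$ and observes a noisy estimate of $\nabla f_t(x^t)$.
\end{enumerate}
The sequence of costs is fixed but arbitrary, and performance is measured by
\[
\text{Regret}(T)=\sum_{t=1}^T f_t(x^t)-\min_{x\in\XCal}\sum_{t=1}^T f_t(x).
\]
When the costs come from a game among several learners, one also wants the joint action itself to approach a Nash equilibrium $x^\star$. An algorithm that does both at the best possible rates is called \emph{doubly optimal}. Online gradient descent (OGD), tuned to the curvature, is an example. It has $O(\log T)$ regret for strongly convex costs~\citep{HAK}, and it gives $\EE\|x^T-x^\star\|^2=O(1/T)$ in strongly monotone games~\citep{Zhou21}.

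Jordan, Lin and Zhou~\citep{JLZ} removed the tuning. Their algorithm \textsf{AdaOGD} has regret $O(\log^2T)$ and last-iterate error $O(\log^3T/T)$ without knowing the curvature. It still relies on coordination in time: all agents know $T$, update in every round, and see their gradients immediately. The authors list delayed feedback as an open direction.

Coordination in time matters. The analysis of gradient play adds up the agents' individual inequalities and applies monotonicity to the sum. If the agents' relative speeds fluctuate, the terms enter with fluctuating weights, and monotonicity says nothing about such a sum. The dynamics can then spiral outward (Remark~\ref{rem:spiral}). An agent without a shared clock cannot correct the weights, because it does not know how fast it is. This raises a question: \emph{can agents be doubly optimal when they know neither the parameters of the game nor the pace at which the others learn?}

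We show that they can when the gradients are Lipschitz. Each agent raises its gain when its own action moves more than noise would explain, and different agents raise it by different powers of that movement. A large error therefore sorts the agents into well-separated time scales, and the separation removes the error. Since the argument never sums over agents, it does not need monotonicity either.

\subsection{Related Work}
For one agent, $O(\log T)$ regret without the curvature parameter is known from universal online learning~\citep{Maler}. With exact gradients, the horizon, the diameter and the gradient bound can be unknown as well~\citep{Yang}. These results do not address the last iterate in games. Recent last-iterate rates for monotone and cocoercive games~\citep{CaiZheng,Chandak,Kim} and tracking bounds for time-varying strongly monotone games~\citep{Duv,Yan} assume simultaneous updates.

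Convergence under arbitrary asynchrony classically rests on a contraction in a block maximum norm~\citep{BT,Scutari}, which strong monotonicity does not provide. Stochastic approximation with local clocks is analyzed in~\citep{Borkar98} under conditions that make the relative speeds settle. Learning with delayed or randomly lost feedback is studied in~\citep{Zhou17,Zhou18,Heliou}, for monotone or variationally stable games whose agents count the same rounds. In smooth stochastic optimization, delays are known to affect only lower-order terms~\citep{ASS}.

Several ingredients of our method are borrowed. Stabilizing a linear iteration by widely separated diagonal gains goes back to Fisher and Fuller~\citep{FF}. Multiple time scales were analyzed by Borkar~\citep{Borkar97} and assigned to the players of a game by Leslie and Collins~\citep{LC}. There the separation is fixed in advance and grows without bound, so the fastest player takes steps much larger than $1/t$. Restarting doubling epochs at the average is from~\citep{HK}, and anchoring at an average to adapt to strong convexity is from~\citep{CO}. Step sizes driven by the learner's own progress appear in~\citep{SM,DoG}. Our proof studies the dynamics at a large scale, in the spirit of~\citep{BM}, and uses a past iterate as a comparator, as in~\citep{SZ}.

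We know of no earlier no-regret algorithm with an $O(1/t)$ last-iterate rate under adversarial clocks, or in uniform P-games.

\subsection{Our Contributions}
The main result is Theorem~\ref{thm:main}. For games with Lipschitz gradients, it proves $\EE\|x^t-x^\star\|^2=O(1/t)$ for all $t$, together with a tail bound and an almost sure rate. As in~\citep{JLZ}, the noise needs only a bounded second moment and the agents know no problem parameter. The theorem relaxes three hypotheses of~\citep{JLZ} at once.
\begin{enumerate}
\item \emph{Clocks.} Each agent counts only its own updates. An adaptive adversary decides who updates, subject to each agent receiving a positive share of the rounds.
\item \emph{Delays.} Gradients may be computed from actions that are $O(t^\alpha)$ rounds old, and they carry no time stamps.
\item \emph{Games.} Strong monotonicity is replaced by the weaker uniform P-property.
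\end{enumerate}
Some restriction on the clocks is necessary (Proposition~\ref{prop:total}). The constant in Theorem~\ref{thm:main} is independent of the dimension and the schedule, but the value our proof gives is very large.

We also check that nothing is lost in the setting of~\citep{JLZ}. Without any Lipschitz condition, the same algorithm has $O(\log T)$ regret (Theorem~\ref{thm:regret}) and last-iterate error $O(1/t)$ in synchronous strongly monotone games (Theorem~\ref{thm:sync}).

\section{Single-Agent Learning under Strongly Convex Costs}
This section states the algorithm and bounds its regret. Norms are Euclidean, $\Pi_\XCal$ is the projection onto $\XCal$, and $D$ bounds the diameter of $\XCal$.

\subsection{Algorithmic Scheme}
Algorithm~\ref{alg} has one free number, the \emph{label} $\theta\in(0,\frac12]$. Epoch $j$ consists of the updates numbered $2^j,\dots,2^{j+1}-1$. We call $z$ the \emph{anchor} and $m$ the \emph{multiplier}. Between signals the agent keeps playing its current action $x$.

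\begin{algorithm}[ht]
\caption{\Sep$(x^1,\theta)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an initial action $x\leftarrow x^1\in\XCal$ and a label $\theta\in(0,\frac12]$.
\FOR{$j=0,1,2,\dots$}
\STATE set $n\leftarrow2^j$, $z\leftarrow x$ and $m\leftarrow1$.
\FOR{$k=1,\dots,n$}
\STATE wait for a signal $\xi$, and set $y_k\leftarrow x$ and $\hat\xi\leftarrow\xi/\max\{1,\|\xi\|/\sqrt n\}$.
\STATE update $x\leftarrow\Pi_\XCal\big(x-\frac{m^\theta}{n}\hat\xi\big)$.
\STATE if $\sqrt n\,\|x-z\|>m$, set $m\leftarrow2m$.
\ENDFOR
\STATE restart at $x\leftarrow\frac1n\sum_{k=1}^n y_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A gradient step has length at most $m^\theta/\sqrt n\le m/\sqrt n$. Hence, after line 7,
\begin{equation}\label{eq:inv}
\sqrt n\,\|x-z\|\le m .
\end{equation}
Also $\|\xi-\hat\xi\|\le\|\xi\|^2/\sqrt n$. So if $\xi$ has conditional second moment at most $G^2$, clipping changes its conditional mean by at most $G^2/\sqrt n$.

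\subsection{Regret Guarantee}
We let the signal $\xi^t$ of round $t$ arrive at the end of round $t+\tau$, for an unknown integer $\tau\ge0$. The setting of~\citep{JLZ} is $\tau=0$.

\begin{theorem}\label{thm:regret}
Let $f_1,f_2,\dots$ be a fixed sequence of $\beta$-strongly convex functions. Suppose that, given the earlier signals, $\xi^t$ has mean $\nabla f_t(x^t)$ and second moment at most $G^2$. Then Algorithm~\ref{alg} satisfies
\[
\EE[\textnormal{Regret}(T)]\le C\log(2T)\qquad\text{for all }T\ge1,
\]
where, for fixed $\theta$, the constant $C$ is polynomial in $G$, $D$, $1/\beta$ and $\tau$.
\end{theorem}

\begin{remark}
The order $\log T$ is optimal~\citep{HK}. The bound of~\citep{JLZ} is $O(\log^2T)$ and contains the term $\exp(1/(\beta^2\log(T+10)))$.
\end{remark}

The proof rests on a deterministic inequality, proved in Appendix~\ref{app:epoch}. Its negative term shows that an increase of the multiplier pays for itself.

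\begin{lemma}\label{lem:epoch}
Consider the first $r\le n$ updates of an epoch, and let $m$ be the multiplier after them. For $u\in\XCal$, put $Q=\sqrt n\|z-u\|$ and $V=\frac1n\sum_{k\le r}\|\hat\xi_k\|^2$. Then
\[
\sum_{k=1}^r\ip{\hat\xi_k}{y_k-u}\le C_\theta\big(1+Q^{2-\theta}+V^{3/2}\big)-\tfrac{\theta}{32}\,m^{3/2},
\]
where $C_\theta$ depends only on $\theta$, and does so continuously.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:regret}.}
We may assume $\beta\le1$. Let $u$ minimize $\sum_{t\le T}f_t$, and let $y^t$ be the action held just before update number $t$. Then $y^t$ is determined by $\xi^1,\dots,\xi^{t-1}$, and $x^t=y^{\max\{1,t-\tau\}}$. Strong convexity gives
\[
f_t(x^t)-f_t(u)\le\ip{\nabla f_t(x^t)}{y^t-u}+G\|x^t-y^t\|-\tfrac\beta2\|x^t-u\|^2 .
\]
Let $Q_j,V_j,m_j$ be the quantities of Lemma~\ref{lem:epoch} for the updates $t\le T$ of epoch $j$. Let $S_j$ be the sum of $\|y^t-u\|^2$ over these updates. We use three estimates.
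\begin{itemize}
\item Shifting the index gives $\sum_t\|x^t-u\|^2\ge\sum_jS_j-\tau D^2$.
\item The path of epoch $j$, including its restart, has length at most $\sqrt{m_jV_j}+D$. Hence $\sum_t\|x^t-y^t\|\le\tau\sum_j(\sqrt{m_jV_j}+D)$.
\item The clipping bias costs at most $\frac{G^2}{\sqrt n}\|y^t-u\|\le\frac\beta4\|y^t-u\|^2+\frac{G^4}{\beta n}$ per update.
\end{itemize}
With Lemma~\ref{lem:epoch}, they bound $\EE[\text{Regret}(T)]$ by
\[
\tau D^2+\sum_j\EE\Big[C_\theta(1+Q_j^{2-\theta}+V_j^{3/2})-\tfrac\theta{32}m_j^{3/2}+\tau G(\sqrt{m_jV_j}+D)+\tfrac{G^4}{\beta}-\tfrac\beta4S_j\Big].
\]
By Young's inequality,
\begin{equation}\label{eq:young}
C_\theta Q^{2-\theta}\le\tfrac\beta8Q^2+C'_\theta\beta^{-2/\theta},\qquad
\tau G\sqrt{mV}\le\tfrac\theta{32}m^{3/2}+C'_\theta(\tau G)^{3/2}V^{3/4}.
\end{equation}
We have $Q_0\le D$, and Jensen's inequality gives $Q_j^2\le2S_{j-1}$ for $j\ge1$. So the terms $\frac\beta8Q_j^2$ with $j\ge1$ are absorbed by the terms $-\frac\beta4S_{j-1}$. By Eq.~\eqref{eq:V}, what remains has bounded expectation in each of the at most $1+\log_2T$ epochs. \qed

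\section{Asynchronous Multi-Agent Learning in Uniform P-Games}
We now let every agent of a game run Algorithm~\ref{alg} at its own pace.

\subsection{Basic Definitions and Notation}
Agent $i\in\{1,\dots,N\}$ has a compact convex action set $\XCal_i\subseteq\br^{d_i}$. Its cost $u_i$ is defined on $\XCal=\prod_i\XCal_i$, which has diameter at most $D$. We write $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\dots,v_N)$. Throughout this section $v$ is $L$-Lipschitz.

\begin{definition}[see~\citep{FP}]
The game is a \emph{uniform P-game} with modulus $\beta>0$ if
\begin{equation}\label{eq:P}
\max_{1\le i\le N}\ip{v_i(x)-v_i(y)}{x_i-y_i}\ge\beta\|x-y\|^2\qquad\text{for all }x,y\in\XCal .
\end{equation}
\end{definition}

The game is \emph{$\beta$-strongly monotone} if Eq.~\eqref{eq:P} holds with a sum in place of the maximum. Such a game is a uniform P-game with modulus $\beta/N$.

In a uniform P-game each cost is convex in the agent's own action. So $x$ is a Nash equilibrium exactly when every agent $i$ satisfies
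\begin{equation}\label{eq:VI}
\ip{v_i(x)}{u-x_i}\ge0\qquad\text{for all }u\in\XCal_i .
\end{equation}
We take $L\ge\beta$ and put $\kappa=L/\beta$.

\begin{proposition}\label{prop:phi}
For every set $\SCal$ of agents and every $x\in\XCal$, there is a unique profile $\phi_\SCal(x)\in\XCal$ that agrees with $x$ outside $\SCal$ and satisfies Eq.~\eqref{eq:VI} for all $i\in\SCal$. Moreover:
\begin{enumerate}
\item[(a)] $\|\phi_\SCal(x)-\phi_\SCal(x')\|\le\kappa\|x-x'\|$.
\item[(b)] Let $k\notin\SCal$, $y=\phi_{\SCal\cup\{k\}}(y)$, $u\in\XCal_k$ and $y'=\phi_\SCal(u;y_{-k})$. Then $\ip{v_k(y')}{u-y_k}\ge\beta\|u-y_k\|^2$.
\end{enumerate}
In particular, the game has a unique Nash equilibrium $x^\star$, and $\phi_\SCal(x^\star)=x^\star$.
\end{proposition}
\begin{proof}
A continuous variational inequality on a compact convex set has a solution~\citep{FP}. Let $y,y'$ be solutions for $x,x'$, and apply Eq.~\eqref{eq:P} to this pair. The terms with $i\in\SCal$ are nonpositive by Eq.~\eqref{eq:VI}, and the others are at most $L\|y-y'\|\|x-x'\|$. This gives uniqueness and (a). In (b) only the term $i=k$ can be positive, so $\ip{v_k(y')-v_k(y)}{u-y_k}\ge\beta\|u-y_k\|^2$. Now add $\ip{v_k(y)}{u-y_k}\ge0$.
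\end{proof}

\subsection{Algorithmic Scheme and Timing}
Agent $i$ runs Algorithm~\ref{alg} on $\XCal_i$ with label $\theta_i$. The rounds $t=1,2,\dots$ serve only the analysis, and $x^t$ is the profile at the start of round $t$. In each round some agents are \emph{active}. An active agent receives one signal and makes one update. An inactive agent does not notice the round.

\begin{definition}\label{def:async}
Let $B\ge1$ be an integer and let $\alpha\in[0,1)$. Play is \emph{$(B,\alpha)$-asynchronous} if the following hold.
\begin{enumerate}
\item For all $s\le t$, each agent is active in at least $(t-s)/B-Bt^\alpha$ of the rounds $s,\dots,t-1$.
\item The signal of an active agent $i$ satisfies
\[
\EE[\xi_i^t\mid\FCal_t]=v_i(\tilde x^{i,t}),\qquad\EE[\|\xi_i^t\|^2\mid\FCal_t]\le G^2 .
\]
Here the \emph{outdated profile} $\tilde x^{i,t}$ has components $\tilde x^{i,t}_j=x_j^{\sigma_{ij}(t)}$, for rounds $\sigma_{ij}(t)\in[t-Bt^\alpha,t]$.
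\end{enumerate}
The $\sigma$-field $\FCal_t$ contains the history before the signals of round $t$, including the active set and the indices $\sigma_{ij}(t)$ of that round. These may depend on the past in any way.
\end{definition}

The case $\alpha=0$ contains the partially asynchronous model of~\citep{BT}. Since $\sigma_{ii}(t)<t$ is allowed, an agent's own feedback may also be late.

\begin{remark}[Why uneven clocks are an obstacle]\label{rem:spiral}
The game $v(x)=(\beta x_1+x_2,\ \beta x_2-x_1)$ is $\beta$-strongly monotone. Consider its gradient flow $\dot x_i=-w_iv_i(x)$, with speeds $(w_1,w_2)=(1,2)$ when $x_1x_2>0$ and $(2,1)$ otherwise. For $\beta=0$, the quantity $x_1^2/w_1+x_2^2/w_2$ is conserved in each quadrant, so each quarter turn multiplies $\|x\|$ by $\sqrt2$. By continuity the flow still spirals outward for small $\beta>0$.
\end{remark}

\subsection{Finite-Time Last-Iterate Guarantee}
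\begin{theorem}\label{thm:main}
Consider $(B,\alpha)$-asynchronous play of a uniform P-game with modulus $\beta$ and $L$-Lipschitz gradients. Suppose that the agents run Algorithm~\ref{alg} with distinct labels $\theta_i\in(0,\frac12]$ satisfying $\theta_i<2(1-\alpha)$. Then, for all $t\ge1$ and $\lambda>0$,
\[
\EE\|x^t-x^\star\|^2\le\frac Ct,\qquad
\PP\Big(\|x^t-x^\star\|>\frac{\lambda}{\sqrt t}\Big)\le C\exp\big(-\tfrac13\lambda^{1/4}\big),
\]
where $C$ depends only on $N,G,D,\beta,L,B,\alpha$ and the labels. Moreover, $\|x^t-x^\star\|^2=O((\log\log t)^8/t)$ almost surely.
\end{theorem}

\begin{remark}
The rate $1/t$ is optimal even for one agent with immediate feedback~\citep{NY}. Choosing the labels requires no communication. If each agent draws its label uniformly from $[\frac14,\frac12)$, then with probability one the theorem applies for every $\alpha\le\frac34$. In that case the two displayed bounds are conditional on the draw, since $C$ depends on the gaps between the labels. Smaller labels accommodate any prescribed $\alpha<1$.
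\end{remark}

Let $\Lambda=16B$, and define
\[
e_s=\|x^s-x^\star\|,\qquad Z(t)=\sqrt t\max_{t/\Lambda\le s\le t}e_s .
\]
The key lemma says that a large normalized error is halved within a constant factor of time.

\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem~\ref{thm:main}, there is $M_0\ge1$, depending on the same quantities as $C$, such that for all integers $t\ge1$ and all $M\ge M_0$,
\[
\PP\big(Z(t)\le M\ \text{ and }\ Z(\Lambda^2t)>M/2\big)\le6N\exp\big(-\tfrac13M^{1/4}\big).
\]
\end{lemma}

Appendix~\ref{app:key} gives the proof, whose outline is as follows. At the scale $M/\sqrt t$ the noise is negligible. By Eq.~\eqref{eq:inv}, an agent with a small multiplier hardly moves on this scale. Every other agent has a gain close to $M^{\theta_i}$, and these gains differ by far more than the clocks can offset. Such agents settle into equilibrium one after another, each seeing the strongly monotone problem of Proposition~\ref{prop:phi}(b). Once everybody is nearly at rest, Eq.~\eqref{eq:P} forces the profile to be near $x^\star$.

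\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $\lambda\ge\max\{M_0,D\sqrt\Lambda\}$. Lemma~\ref{lem:key} with $M=2\lambda$ gives
\[
\PP(Z(\Lambda^{k+2})>\lambda)\le\PP(Z(\Lambda^k)>2\lambda)+6N\exp\big(-\tfrac13(2\lambda)^{1/4}\big).
\]
Both $Z(1)$ and $Z(\Lambda)$ are at most $D\sqrt\Lambda$. Iterating, we obtain for every $k\ge0$
\[
\PP(Z(\Lambda^k)>\lambda)\le6N\sum_{l\ge1}\exp\big(-\tfrac13(2^l\lambda)^{1/4}\big)\le C\exp\big(-\tfrac13\lambda^{1/4}\big).
\]
After enlarging $C$, the final bound holds for all $\lambda>0$. If $\Lambda^{k-1}\le t\le\Lambda^k$, then $\sqrt t\,e_t\le Z(\Lambda^k)$. This proves the tail bound, and integrating it gives the bound in expectation. The Borel--Cantelli lemma with $\lambda=(6\log k)^4$ gives the almost sure rate. \qed

\medskip
Condition 1 of Definition~\ref{def:async} cannot be weakened to the requirement that every agent be active infinitely often.

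\begin{proposition}\label{prop:total}
Consider the $1$-strongly monotone game $v(x)=(x_1+2x_2,\ x_2-2x_1)$ on $[-1,1]^2$, with exact, undelayed gradients and $|x_2^1|\ge\frac12$. Suppose that each agent uses a deterministic rule that depends only on its own signals and has regret $o(T)$ on every sequence of $1$-strongly convex costs with bounded gradients. Then some schedule activates both agents infinitely often and keeps $\|x^t-x^\star\|\ge\frac12$ for all $t$.
\end{proposition}
\begin{proof}
Here $x^\star=0$. Activate only agent 1. It faces a fixed strongly convex cost whose minimizer is $\pm1$. Some update must therefore give $|x_1|\ge\frac12$, since otherwise its regret would grow linearly. At that point exchange the roles of the agents, and repeat. The idle agent always has $|x_i|\ge\frac12$.
\end{proof}

\subsection{Applications: Cyclic Interactions and Power Management}
Suppose that actions are scalar and $v(x)=Ax-b$. If all principal minors of $A$ are positive, then $\max_ix_i(Ax)_i>0$ for every $x\ne0$~\citep{FiedlerPtak}. By compactness of the unit sphere, Eq.~\eqref{eq:P} then holds.

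\begin{example}[An equilibrium that repels gradient play]
Let $N=3$, $\XCal_i=[-1,1]$ and $u_i(x)=\frac12x_i^2+3x_ix_{i+1}$, with indices modulo $3$. The principal minors of $A$ equal $1$ or $28$, so Theorem~\ref{thm:main} applies, with $x^\star=0$.

The matrix $A$ is normal, and on the plane orthogonal to $(1,1,1)$ its eigenvalues have real part $-\frac12$. An unprojected exact gradient step with a common step size $\gamma$ therefore multiplies the norm of the component in this plane by at least $1+\gamma/2$. So synchronous OGD with bounded common step sizes cannot converge to $x^\star$, unless its iterates land exactly on the line $x_1=x_2=x_3$.
\end{example}

\begin{example}[Power management]
In the wireless example of~\citep{JLZ}, with bounded transmit powers, we have $A=I-W$ for a nonnegative interference matrix $W$. Strong monotonicity requires $I-\frac12(W+W^\top)\succ0$. Theorem~\ref{thm:main} requires only that $W$ have spectral radius below one, since all principal minors of $I-W$ are then positive~\citep{FiedlerPtak}. The links may update at different rates and from late measurements.
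\end{example}

\section{Extension to Games without Lipschitz Gradients}
We return to the setting of~\citep{JLZ}. Here $v$ is only continuous, every agent is active in every round, and $\tilde x^{i,t}=x^t$.

\begin{theorem}\label{thm:sync}
In this setting, suppose that the game is $\beta$-strongly monotone and that all agents run Algorithm~\ref{alg}, with labels that need not be distinct. Then $\EE\|x^t-x^\star\|^2\le C/t$ for all $t\ge1$. For labels in $[\frac14,\frac12]$, the constant $C$ is bounded by a fixed polynomial in $N,G,D$ and $1/\beta$.
\end{theorem}
\begin{proof}
Assume $\beta\le1$. The agents share their epochs. Let $Q_{ij},V_{ij},m_{ij}$ be the quantities of Lemma~\ref{lem:epoch} for agent $i$, the whole of epoch $j$ and the comparator $x_i^\star$. With $t$ ranging over epoch $j$, put
\[
S_j=\sum_te_t^2,\qquad H_j=\sum_t\ip{\EE[\hat\xi^t\mid\FCal_t]-\hat\xi^t}{x^t-x^\star},\qquad Y_j=\beta S_j+\sum_i\tfrac{\theta_i}{32}m_{ij}^{3/2}.
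\]
Strong monotonicity gives $\beta S_j\le\sum_t\ip{v(x^t)}{x^t-x^\star}$. Summing Lemma~\ref{lem:epoch} over the agents and adding the clipping bias, we get
\[
Y_j\le\sum_iC_{\theta_i}\big(1+Q_{ij}^{2-\theta_i}+V_{ij}^{3/2}\big)+G^2\sqrt{NS_j}+H_j .
\]
For $j\ge1$ we have $\sum_iQ_{ij}^2\le2S_{j-1}$. By Eq.~\eqref{eq:young},
\[
Y_j\le\tfrac14Y_{j-1}+\tfrac14Y_j+C\sum_i(1+V_{ij}^{3/2})+H_j .
\]
Each $Y_j$ is a bounded random variable, and $\|H_j\|_{L^2}\le G\sqrt{N\,\EE S_j}\le\frac14\|Y_j\|_{L^2}+NG^2/\beta$. With Eq.~\eqref{eq:V}, this gives $\|Y_j\|_{L^2}\le\frac12\|Y_{j-1}\|_{L^2}+C$. Since $Y_0\le D^2+N$, the expectations $\EE S_j$ and $\EE m_{ij}^3$ are bounded uniformly in $j$. Finally, for $t$ in epoch $j\ge1$, Eq.~\eqref{eq:inv} gives $te_t^2\le8S_{j-1}+4\sum_im_{ij}^2$.
\end{proof}

\section{Discussion}
For games with Lipschitz gradients, uneven clocks and polynomially long delays leave the optimal last-iterate rate intact. This answers the question on delays raised in~\citep{JLZ} for such games. Three problems remain open. First, our constant in Theorem~\ref{thm:main} grows doubly exponentially with $N$ and deteriorates as two labels approach each other. We do not know whether a polynomial constant is possible for strongly monotone games. Second, it would be good to have an $O(1/t)$ bound in expectation over the random labels as well. Third, we have no result for asynchronous play without Lipschitz gradients.

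\begin{thebibliography}{99}\small
\bibitem{ASS} Y.~Arjevani, O.~Shamir, and N.~Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. In \emph{ALT}, 2020.
\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{Borkar97} V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.}, 29:291--294, 1997.
\bibitem{Borkar98} V.~S. Borkar. Asynchronous stochastic approximations. \emph{SIAM J. Control Optim.}, 36:840--851, 1998.
\bibitem{BM} V.~S. Borkar and S.~P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.}, 38:447--469, 2000.
\bibitem{CaiZheng} Y.~Cai and W.~Zheng. Doubly optimal no-regret learning in monotone games. In \emph{ICML}, 2023.
\bibitem{Chandak} S.~Chandak, R.~Tamizholi, and N.~Bambos. Last-iterate guarantees for learning in co-coercive games. arXiv:2604.19065.
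\bibitem{CO} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.
\bibitem{Duv} B.~Duvocelle, P.~Mertikopoulos, M.~Staudigl, and D.~Vermeulen. Multiagent online learning in time-varying games. \emph{Math. Oper. Res.}, 48:914--941, 2023.
\bibitem{FP} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{FiedlerPtak} M.~Fiedler and V.~Pt\'ak. On matrices with non-positive off-diagonal elements and positive principal minors. \emph{Czechoslovak Math. J.}, 12:382--400, 1962.
\bibitem{FF} M.~E. Fisher and A.~T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.}, 54:417--425, 1958.
\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.
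\bibitem{HK} E.~Hazan and S.~Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. \emph{JMLR}, 15:2489--2512, 2014.
\bibitem{Heliou} A.~H\'eliou, P.~Mertikopoulos, and Z.~Zhou. Gradient-free online learning in continuous games with delayed rewards. In \emph{ICML}, 2020.
\bibitem{DoG} M.~Ivgi, O.~Hinder, and Y.~Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. In \emph{ICML}, 2023.
\bibitem{JLZ} M.~I. Jordan, T.~Lin, and Z.~Zhou. Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback. arXiv:2310.14085.
\bibitem{Kim} J.-H. Kim and A.~Alacaoglu. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257.
\bibitem{LC} D.~S. Leslie and E.~J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. \emph{Ann. Appl. Probab.}, 13:1231--1251, 2003.
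\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem{Scutari} G.~Scutari, F.~Facchinei, J.-S. Pang, and D.~P. Palomar. Real and complex monotone communication games. \emph{IEEE Trans. Inform. Theory}, 60:4197--4231, 2014.
\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\bibitem{SM} M.~Streeter and H.~B. McMahan. No-regret algorithms for unconstrained online convex optimization. In \emph{NIPS}, 2012.
\bibitem{Maler} G.~Wang, S.~Lu, and L.~Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. In \emph{UAI}, 2019.
\bibitem{Yan} Y.-H. Yan, P.~Zhao, and Z.-H. Zhou. Fast rates in time-varying strongly monotone games. In \emph{ICML}, 2023.
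\bibitem{Yang} W.~Yang, M.~Schliserman, P.~Zhao, T.~Koren, and L.~Zhang. Revisiting universal online convex optimization. arXiv:2612.49342.
\bibitem{Zhou17} Z.~Zhou, P.~Mertikopoulos, N.~Bambos, P.~Glynn, and C.~Tomlin. Countering feedback delays in multi-agent learning. In \emph{NIPS}, 2017.
\bibitem{Zhou18} Z.~Zhou, P.~Mertikopoulos, S.~Athey, N.~Bambos, P.~Glynn, and Y.~Ye. Learning in games with lossy feedback. In \emph{NeurIPS}, 2018.
\bibitem{Zhou21} Z.~Zhou, P.~Mertikopoulos, A.~L. Moustakas, N.~Bambos, and P.~Glynn. Robust power management via learning and game design. \emph{Oper. Res.}, 69:331--345, 2021.
\end{thebibliography}

\appendix
\section{A Martingale Inequality}
We use the following consequence of the Bennett inequality for martingales in Hilbert space~\citep[Theorem~3.4]{Pinelis}.

\begin{proposition}\label{prop:mart}
Let $(X_k)$ be a martingale in a Euclidean space with $X_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $a^2$. Then $\PP(\max_k\|X_k\|\ge\lambda a)\le2\exp(-\lambda/3)$ for all $\lambda\ge1$.
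\end{proposition}

The quantity $V$ of Lemma~\ref{lem:epoch} is a sum of terms in $[0,1]$ whose conditional means add up to at most $G^2$. Applying the proposition to the centered sum with $a=\max\{1,G\}$ gives
\begin{equation}\label{eq:V}
\EE V^3\le C(1+G)^6
\end{equation}
for a numerical constant $C$.

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}
Let $m_k$ be the multiplier used in update $k$, and let $m_{r+1}=m$. Let $y_{r+1}$ be the point after update $r$, before any restart. Put $W_k=\sqrt n\|y_k-z\|$ and $\Delta_k=n\|y_k-u\|^2-Q^2$. Then $\Delta_1=0$ and $-\Delta_k\le2QW_k-W_k^2$. Since the projection is nonexpansive,
\[
2\ip{\hat\xi_k}{y_k-u}\le m_k^{-\theta}(\Delta_k-\Delta_{k+1})+\tfrac{m_k^\theta}{n}\|\hat\xi_k\|^2 .
\]
Summation by parts gives
\[
2\sum_{k=1}^r\ip{\hat\xi_k}{y_k-u}\le-\sum_{k=1}^r(m_k^{-\theta}-m_{k+1}^{-\theta})\Delta_{k+1}-m^{-\theta}\Delta_{r+1}+m^\theta V .
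\]
By Eq.~\eqref{eq:inv}, the middle term is at most $2Qm^{1-\theta}$. The sum on the right has one nonzero term for each doubling from $h$ to $2h$, where $h=1,2,4,\dots,m/2$. At such an update $h<W_{k+1}\le2h$, so the contribution is at most $(1-2^{-\theta})(4Qh^{1-\theta}-h^{2-\theta})$. We have $\theta/2\le1-2^{-\theta}\le1$ and $\sum_hh^{1-\theta}\le\frac52m^{1-\theta}$. Keeping only the last negative term, we obtain
\[
\sum_{k=1}^r\ip{\hat\xi_k}{y_k-u}\le6Qm^{1-\theta}+\tfrac12Vm^{1/2}-\tfrac\theta{16}(m^{2-\theta}-1).
\]
Young's inequality gives $6Qm^{1-\theta}\le\frac\theta{64}m^{2-\theta}+C_\theta Q^{2-\theta}$ and $\frac12Vm^{1/2}\le\frac\theta{64}m^{3/2}+C_\theta V^{3/2}$. The lemma follows because $m^{3/2}\le m^{2-\theta}$. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
\paragraph{Constants and conventions.}
Let $\theta_0=2(1-\alpha)$, and let $g>0$ be the smallest gap between the distinct numbers $0,\theta_0,\theta_1,\dots,\theta_N$. Define
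\begin{gather*}
K_0=1,\qquad K_k=K_{k-1}(2+\kappa\sqrt NK_{k-1}),\qquad K=\kappa+(1+\kappa)K_N,\\
J=\lceil6N\log_2\Lambda\rceil,\qquad R=2(\sqrt NK)^J .
\end{gather*}
If $M>2\Lambda D\sqrt t$, the event in the lemma is empty. We therefore assume $M\le2\Lambda D\sqrt t$, so that $t$ is large whenever $M$ is.

Constants $c>0$ and constants in $O(\cdot)$ depend only on the quantities listed in Theorem~\ref{thm:main}. The symbol $o(1)$ denotes a term bounded by a deterministic function of those quantities and $M$ that tends to zero as $M\to\infty$. In particular, such bounds are uniform in $t$, the schedule and the rounds considered. Put
\[
\mu=M/\sqrt t,\qquad\tau=\lceil B(\Lambda^2t)^\alpha\rceil=O(tM^{-\theta_0}).
\]
We show that on $\{Z(t)\le M\}$, outside an event of the stated probability, $e_s=o(\mu)$ for all $s\in[\Lambda t,\Lambda^2t]$. For large $M$ this implies $Z(\Lambda^2t)\le M/2$.

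\paragraph{Step 1: Epochs and step sizes.}
Let $s\ge t$. By Definition~\ref{def:async}, the number of an agent's next update at round $s$ lies in $[s/(2B),s]$. Its current epoch therefore has length $n\in[s/(4B),s]$. All updates of this epoch and the preceding one occur in rounds at least $s/(8B)=2s/\Lambda$. Consequently,
\begin{equation}\label{eq:anchor}
\text{its anchor averages its actions in at least $2s/\Lambda$ distinct rounds of $[2s/\Lambda,s)$.}
\end{equation}
Let $\gamma_i^s$ be the step size of agent $i$ in round $s$. If the agent is inactive, set $\gamma_i^s=0$ and $\xi_i^s=0$.

On $\{Z(t)\le M\}$, let $t'\in[t,\Lambda^2t]$ be the last round such that $e_s\le R\mu$ for all $s\in[t/\Lambda,t']$. Fix $s\in[t,t']$. The anchors, the actions of the current epochs and the outdated profiles are all within $O(\mu)$ of equilibrium. A multiplier reaches a value $m>1$ only when $\sqrt n\|x-z\|>m/2$. So the current multiplier of agent $i$ is $m_i=O(M)$, and
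\begin{equation}\label{eq:steps}
\gamma_i^s=O(M^{\theta_i}/t),\qquad\gamma_i^s\ge\frac{m_i^{\theta_i}}{\Lambda^2t}\ \text{ if $i$ is active}.
\end{equation}
A single gradient step has length $O(\sqrt{M/t})=o(\mu)$.

\paragraph{Step 2: The noise is negligible.}
Let $\zeta_i^s=\hat\xi_i^s-\EE[\hat\xi_i^s\mid\FCal_s]$. For each agent, form three martingales over $s\in[t,\Lambda^2t]$ with increments
\[
\gamma_i^s\zeta_i^s,\qquad\gamma_i^s\ip{\zeta_i^s}{x_i^s-x_i^\star},\qquad(\gamma_i^s)^2\big(\|\hat\xi_i^s\|^2-\EE[\|\hat\xi_i^s\|^2\mid\FCal_s]\big).
\]
Each increment is multiplied by the indicator of $\{Z(t)\le M,\ s\le t'\}$, which is $\FCal_s$-measurable. There are $O(t)$ rounds, $\gamma_i^s=O(\sqrt M/t)$ and $\|\hat\xi_i^s\|=O(\sqrt t)$. Hence Proposition~\ref{prop:mart} applies with $a=O(\mu/\sqrt M)$, $a=O(\mu^2/\sqrt M)$ and $a=O(\mu^2/M)$, respectively.

Take $\lambda=M^{1/4}$. Outside an event of probability $6N\exp(-M^{1/4}/3)$, the first martingale stays $o(\mu)$ and the other two stay $o(\mu^2)$, for all agents. We fix such an outcome in $\{Z(t)\le M\}$. The rest of the proof is deterministic.

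Over $[t,t']$ we also have $\sum_s(\gamma_i^s)^2G^2=O(\mu^2/M)$, and the clipping biases weighted by $\gamma_i^s$ sum to $O(\mu/\sqrt M)$. A gradient step satisfies
\[
\|x_i^{s+1}-u\|^2\le\|x_i^s-u\|^2-2\gamma_i^s\ip{\hat\xi_i^s}{x_i^s-u}+(\gamma_i^s)^2\|\hat\xi_i^s\|^2\qquad(u\in\XCal_i).
\]
Sum this inequality, and split $x_i^s-u=(x_i^s-x_i^\star)+(x_i^\star-u)$ in the noise term. If agent $i$ stays in one epoch during $[p,q]\subseteq[t,t']$, then for all $u\in\XCal_i$ with $\|u-x_i^\star\|=O(\mu)$,
\begin{equation}\label{eq:evi}
\|x_i^q-u\|^2\le\|x_i^p-u\|^2-2\sum_{s=p}^{q-1}\gamma_i^s\ip{v_i(\tilde x^{i,s})}{x_i^s-u}+o(\mu^2).
\end{equation}
Here and in the claim below, the $o(\cdot)$ term depends on the constant in the hypothesis $O(\mu)$. The induction has depth at most $N$, so only finitely many such constants occur.

\paragraph{Step 3: Phases and time scales.}
Call agent $i$ \emph{awake} if $m_i\ge M^{1-g/2}$, and \emph{asleep} otherwise. Cut $[t,t']$ into \emph{phases}: maximal intervals on which no agent changes its epoch or its status. By Step 1, an agent meets at most $3\log_2\Lambda$ epochs, and its status changes at most once inside each. So there are at most $J$ phases. By Eq.~\eqref{eq:inv}, a sleeping agent stays within $o(\mu)$ of one point throughout a phase.

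Fix a phase. Renumber the agents so that the awake ones are $1,\dots,w$, with $\theta_0>\theta_1>\dots>\theta_w$. Put $T_k=\lceil tM^{g/2-\theta_k}\rceil$ for $0\le k\le w$, and $\varepsilon=M^{-g/4}$. Then
\[
\tau=o(T_0),\qquad T_{k-1}=o(T_k),\qquad T_w=o(t).
\]
Write $\Gamma_k[p,q)=\sum_{s=p}^{q-1}\gamma_k^s$. An awake agent has $m_k^{\theta_k}\ge M^{\theta_k-g/4}$. For $1\le k\le w$ and $[p,q]$ inside the phase, Eq.~\eqref{eq:steps} and Definition~\ref{def:async} therefore give
\begin{equation}\label{eq:sep}
\Gamma_k[p,q)=O(\varepsilon^2)\ \text{ if }q-p\le2T_{k-1},\qquad
\Gamma_k[p,q)\ge c/\varepsilon\ \text{ if }q-p\ge\lfloor T_k/2\rfloor .
\end{equation}

\paragraph{Step 4: The awake agents settle.}
Write $\phi_k=\phi_{\{1,\dots,k\}}$, and let $x_{>k}$ collect the actions of agents $k+1,\dots,N$.

\medskip\noindent\textbf{Claim.} \emph{Let $0\le k\le w$, and let $[p,q]$ lie inside the phase. Suppose that $y=\phi_k(y)$ and $\|y-x^\star\|=O(\mu)$, and put $b=\max_{p\le s\le q}\|x^s_{>k}-y_{>k}\|$. Then}
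\begin{align}
\|x^s-y\|&\le K_k(\|x^p-y\|+b)+o(\mu)&&\text{for }p\le s\le q,\label{eq:c1}\\
\|x^s-y\|&\le K_kb+o(\mu)&&\text{for }p+T_k\le s\le q.\label{eq:c2}
\end{align}

The case $k=0$ is trivial. Let $k\ge1$, and assume the claim for $k-1$. The function $\ell(u)=\ip{v_k(y)}{u-y_k}$ is nonnegative on $\XCal_k$. Since $v$ is Lipschitz, every $u\in\XCal_k$ within $O(\mu)$ of $x_k^\star$ satisfies
\begin{equation}\label{eq:lin}
\ip{v_k(\tilde x^{k,s})}{x_k^s-u}\ge\ell(x_k^s)-\ell(u)-O(\mu^2).
\end{equation}
Call $s\in[p,q]$ \emph{regular} if $\Gamma_k[p,s)\ge2\varepsilon$.

\emph{(i) Agent $k$ is nearly at rest just before a regular round.} Let $s$ be regular, and put $s_1=s-2T_{k-1}$. By Eq.~\eqref{eq:sep}, we have $s_1>p$ and $\Gamma_k[s_1,s)=O(\varepsilon^2)$, and each single step size is $O(\varepsilon^2)$. So there is $s_0\in[p,s_1)$ with $\varepsilon\le\Gamma_k[s_0,s_1)\le2\varepsilon$. Let $s_*$ minimize $\ell(x_k^r)$ over $r\in[s_0,s_1)$, and put $u=x_k^{s_*}$.

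Apply Eqs.~\eqref{eq:evi} and~\eqref{eq:lin} on $[s_0,s_1]$ with comparator $y_k$. This gives $\ell(u)=O(\mu^2/\varepsilon)$. Next apply them on $[s_*,r]$ with comparator $u$, for any $r\in[s_1,s]$. The difference $\ell(u)-\ell(x_k^{r'})$ is nonpositive for $r'\in[s_*,s_1)$, and it is at most $\ell(u)$ afterwards. Hence
\[
\|x_k^r-u\|^2\le O(\varepsilon^2)\,\ell(u)+O(\varepsilon\mu^2)+o(\mu^2)=o(\mu^2).
\]
Thus $\|x_k^r-x_k^s\|=o(\mu)$ for all $r\in[s_1,s]$.

\emph{(ii) In a regular round, agent $k$ sees a strongly monotone problem.} Let $y'=\phi_{k-1}(x_k^s;y_{-k})$. By Proposition~\ref{prop:phi}(a), $\|y'-x^\star\|=O(\mu)$. By (i), $\|x^r_{>k-1}-y'_{>k-1}\|\le b+o(\mu)$ on $[s_1,s]$. So Eq.~\eqref{eq:c2} for $k-1$ gives $\|x^r-y'\|\le K_{k-1}b+o(\mu)$ on $[s-T_{k-1},s]$. This interval contains $[s-\tau,s]$, and therefore
\[
\|\tilde x^{k,s}-y'\|\le b'/\kappa,\qquad\text{where }b'=\kappa\sqrt NK_{k-1}b+o(\mu)
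\]
can be chosen independently of $s$. Put $d_s=\|x_k^s-y_k\|$. Proposition~\ref{prop:phi}(b) yields
\[
\ip{v_k(\tilde x^{k,s})}{x_k^s-y_k}\ge\beta d_s^2-\beta b'd_s\ge\tfrac\beta2(d_s^2-b'^2).
\]

\emph{(iii) Agent $k$ approaches $y_k$.} In an irregular round, the last lower bound holds up to $O(\mu^2)$, by Eq.~\eqref{eq:lin}. The step sizes of these rounds sum to at most $3\varepsilon$. So Eq.~\eqref{eq:evi} gives, for all $p\le p'\le q'\le q$,
\begin{equation}\label{eq:drift}
d_{q'}^2\le d_{p'}^2-\beta\sum_{s=p'}^{q'-1}\gamma_k^s(d_s^2-b'^2)+o(\mu^2).
\end{equation}
It follows that
\begin{equation}\label{eq:trap}
d_{q'}\le\max\{d_{p'},b'\}+o(\mu).
\end{equation}
Indeed, this is immediate if $d_s>b'$ on all of $[p',q')$. Otherwise, let $s$ be the last round there with $d_s\le b'$. Then $d_{s+1}\le b'+o(\mu)$, and we apply Eq.~\eqref{eq:drift} from $s+1$.

Suppose now that $q\ge p+T_k$, and let $p_1=p+\lfloor T_k/2\rfloor$. By Eq.~\eqref{eq:sep}, $\Gamma_k[p,p_1)\ge c/\varepsilon$. So Eq.~\eqref{eq:drift} forces $d_s^2\le b'^2+O(\varepsilon\mu^2)$ for some $s\in[p,p_1)$. By Eq.~\eqref{eq:trap}, $d_s\le b'+o(\mu)$ on all of $[p_1,q]$.

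\emph{(iv) The faster agents follow.} We have $y=\phi_{k-1}(y)$ and $\|x^s_{>k-1}-y_{>k-1}\|\le b+d_s$. Apply Eq.~\eqref{eq:c1} for $k-1$ on $[p,q]$, using $d_s\le d_p+b'+o(\mu)$. This gives Eq.~\eqref{eq:c1} for $k$. Apply Eq.~\eqref{eq:c2} for $k-1$ on $[p_1,q]$, and note that $p_1+T_{k-1}\le p+T_k$. This gives Eq.~\eqref{eq:c2} for $k$, and proves the claim.

\medskip
We use the claim with $k=w$ and $y=\phi_w(x^p)$. Here $\|y-x^\star\|\le\kappa e_p$, and $b=o(\mu)$ because the remaining agents are asleep. For every $[p,q]$ inside a phase, we obtain
\begin{equation}\label{eq:phase}
e_s\le Ke_p+o(\mu)\ \text{ on }[p,q],\qquad\|x^s-y\|=o(\mu)\ \text{ on }[p+T_w,q].
\end{equation}

\paragraph{Step 5: The error stays of order $\mu$.}
Between rounds $s\in[t,t']$ and $s+1$, each agent either moves by $o(\mu)$ or restarts at an average of its actions in $[t/\Lambda,s]$. Hence
\[
e_{s+1}\le\sqrt N\max_{t/\Lambda\le r\le s}e_r+o(\mu).
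\]
This running maximum is at most $\mu$ at $s=t$. By Eq.~\eqref{eq:phase}, each phase together with the transition after it multiplies the maximum by at most $\sqrt NK$, up to an additive $o(\mu)$. So it is at most $\frac R2\mu+o(\mu)$ up to round $t'+1$. By the definition of $t'$, we conclude that $t'=\Lambda^2t$ for large $M$.

\paragraph{Step 6: The error is $o(\mu)$ in almost all rounds.}
Choose a deterministic $\omega=o(1)$ such that, in every phase,
\begin{itemize}
\item $T_w+\tau\le\omega t$;
\item the second bound in Eq.~\eqref{eq:phase} is at most $\omega\mu$;
\item the remainder in Eq.~\eqref{eq:evi} for $u=x_i^\star$ is at most $\omega\mu^2$.
\end{itemize}
Consider a phase $[p,q]$ with $q-p\ge\sqrt\omega\,t$. Let $y=\phi_w(x^p)$ and $p'=p+T_w+\tau$. On $[p',q]$, all current and outdated profiles are within $\sqrt N\omega\mu$ of $y$. Let agent $i$ attain the maximum in Eq.~\eqref{eq:P} for the pair $(y,x^\star)$. By Eq.~\eqref{eq:VI} at $x^\star$, every $s\in[p',q]$ in which $i$ is active satisfies
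\[
\ip{v_i(\tilde x^{i,s})}{x_i^s-x_i^\star}\ge\ip{v_i(\tilde x^{i,s})-v_i(x^\star)}{x_i^s-x_i^\star}\ge\beta\|y-x^\star\|^2-O(\omega\mu^2).
\]
Whether agent $i$ is awake or asleep, $m_i\ge1$. So Eq.~\eqref{eq:steps} and Definition~\ref{def:async} give $\Gamma_i[p',q)\ge c\sqrt\omega$. Also $\|x_i^{p'}-x_i^\star\|^2-\|x_i^q-x_i^\star\|^2=O(\omega\mu^2)$. Thus Eq.~\eqref{eq:evi} with $u=x_i^\star$ gives $\|y-x^\star\|^2=O(\sqrt\omega\,\mu^2)$, and so $e_s=o(\mu)$ on $[p',q]$.

The shorter phases and the initial parts $[p,p')$ contain $O(\sqrt\omega\,t)$ rounds in total. Hence $e_s=o(\mu)$ in all but $o(t)$ rounds of $[t,\Lambda^2t]$.

\paragraph{Step 7: The error is $o(\mu)$ in all late rounds.}
By Eq.~\eqref{eq:anchor}, an anchor in force at a round $s\in[\Lambda t/2,\Lambda^2t]$ averages actions from at least $t$ distinct rounds of $[t,\Lambda^2t]$. By Steps 5 and 6, it lies within $o(\mu)$ of the agent's equilibrium action. So in this range $e_{s+1}\le e_s+o(\mu)$, even when agents restart.

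By Step 6, there is $s_0\in[\Lambda t/2,\Lambda t]$ with $e_{s_0}=o(\mu)$. At most $J$ phases meet $[s_0,\Lambda^2t]$. Applying the first bound of Eq.~\eqref{eq:phase} to each in turn gives $e_s=o(\mu)$ on $[s_0,\Lambda^2t]$. This interval contains $[\Lambda t,\Lambda^2t]$, which proves the lemma. \qed

\end{document}
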